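# Quantitative Sparse Injectivity of Block-Mixed Unitary Matrices Without Logarithmic Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bajwa, Sayeed and Nowak studied sensing matrices obtained by combining blocks of rows of a $p\times p$ unitary matrix with random coefficients and retaining some of the blocks. Their guarantee and its successors rest on the restricted isometry property, and need a number of rows that exceeds the sparsity $S$ by logarithmic factors. We show that these factors can be traded for conditioning when all blocks are retained. For every unitary matrix of coherence $\mu$, with complex Gaussian coefficients, $n\ge(1+\eta)\mu^2S$ rows give $\|x\|_2\le\kappa\|Ax\|_2$ for all $S$-sparse $x$ with high probability. Here $\log\kappa=O_\eta(\log p+b^{-1}\log^2(2\mu^2S))$, where $b$ is the number of measurements per block. Thus $\kappa$ is polynomial in $p$ for $b\ge\log(2\mu^2S)$ and at most quasi-polynomial for the original choice $b=1$. The threshold $\mu^2S$ is exact in the worst case. For Rademacher coefficients and $b=1$, which includes the random demodulator, the same conclusion holds when $C\mu^2S\le n\le p^c$. In contrast, no selection of $O(S)$ rows of a Walsh–Hadamard matrix is even injective on $S$-sparse vectors when $S\ge2$ and $p/S\to\infty$. We apply the result to multiple-antenna channel estimation. The recovery guarantees use a minimum-residual decoder, which is not claimed to be efficient.

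## I. INTRODUCTION

### A. Background

Compressive sensing seeks to recover a sparse vector $x\in\mathbb C^p$ from observations $y=Ax+z$, where $A$ has $n\ll p$ rows and $z$ is noise. How well this can be done for all sparse vectors at once is governed by the following property. Throughout, $\|\cdot\|$ is the Euclidean norm.

*Definition 1:* A matrix $A$ is $(S,\kappa)$-*injective* if $\|x\|\le\kappa\|Ax\|$ for every $x$ with at most $S$ nonzero entries.

Suppose that $A$ is $(2d,\kappa)$-injective, $x$ is $d$-sparse, and $\hat x$ minimizes $\|y-Ax'\|$ over $d$-sparse $x'$. Then

$$\|\hat x-x\|\le\kappa\|A(\hat x-x)\|\le2\kappa\|z\|.\tag{1}$$

The restricted isometry property (RIP) [2] gives a constant $\kappa$ and efficient decoding, but forces $n=\Omega(S\log(p/S))$. Dense Gaussian matrices remain quantitatively injective far below this size, down to $n=(1+\eta)S$ [3]. A system that is short of samples can therefore compensate with signal-to-noise ratio.

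This option need not exist for structured matrices. Consecutive Fourier samples can amplify noise by a factor exponential in $S$ [4]. Arbitrary Fourier samples of prime order are injective as soon as $n\ge S$ [5], but that algebraic fact gives no useful bound on $\kappa$. For Hadamard matrices, injectivity itself fails (Proposition 3).

### B. Block-Mixed Unitary Matrices

Let $U$ be unitary, with coherence $\mu_U=\sqrt p\max|u_{ti}|$. Bajwa, Sayeed and Nowak [1] split its rows into $m=p/k$ blocks, combine each block into one row using a random generating sequence, and retain $n$ random rows of the result. For Rademacher sequences they prove that these *structurally-subsampled unitary matrices* have the RIP when $n\gtrsim\mu_U^2S\log^3p\log^2S$.

Both ends of this family have been studied closely.

- At $k=1$ there is no mixing. The bounds of [6], [7] were improved to $O(S\log(2S)\log(2p/S))$ for $\mu_U=1$ by Burstein, Iosevich and Krause [8], matching a lower bound for random Hadamard rows [9].
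- At $n=m$ there is no subsampling. For Fourier $U$ this is the random demodulator [10]. Using [11], Eftekhari et al. [12] obtained the RIP with $O(\mu_U^2S\log^2S\log^2p)$ rows, allowing several measurements per block.

Nelson, Price and Wootters [13] subsample first and mix afterwards, and need $O(S\log p\log^2(S\log p))$ rows.

None of these results applies when $n=O(S)$ and $p/S$ is large. We treat that range in the following setting.

*Definition 2:* Let $V$ be an $mk\times p$ matrix made of $k\times p$ blocks $V_1,\dots,V_m$. We call $V$ $(S,\mu)$-*admissible* if

$$\|x\|\le\|Vx\|\le2\|x\|\ \text{ for all $2S$-sparse }x,\qquad \|V_je_i\|^2\le\frac{\mu^2}{m}\ \text{ for all }i,j.\tag{2}$$

Given $b\times k$ matrices $\Gamma_1,\dots,\Gamma_m$, the *block-mixed matrix* is

$$A=b^{-1/2}\operatorname{diag}(\Gamma_1,\dots,\Gamma_m)\,V.$$

It has $n=mb$ rows.

Every unitary $U$ is $(S,\mu_U)$-admissible. Taking $V=U$ and $b=1$ gives the matrix of [1] with all blocks retained. In our random models $\mathbb E\|Ax\|^2=\|Vx\|^2$. We write

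$$\bar S=\mu^2S,\qquad\gamma=\bar S/n,$$

and note that (2) forces $\mu\ge1$.

### C. Main Results

*Theorem 1:* For each $\eta\in(0,1]$ there is a constant $C=C(\eta)$ with the following property. Let $V$ be $(S,\mu)$-admissible, let the entries of the $\Gamma_j$ be independent $\mathcal{CN}(0,1)$ variables, and let $\varepsilon\in(0,1)$. If

$$n\ge(1+\eta)\mu^2S,$$

then with probability at least $1-\varepsilon$ the matrix $A$ is $(S,\kappa)$-injective with

$$\kappa=\Big(\frac{2p}{\varepsilon}\Big)^{C\bar S/n}\,(2\bar S)^{C(1+b^{-1}\log(2\bar S))}.\tag{3}$$

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $V$ be $(S,\mu)$-admissible with all entries of modulus at most $\mu/\sqrt{mk}$, let the entries of the $\Gamma_j$ be independent Rademacher variables, and let $\varepsilon\in(0,1)$. If

$$n\ge C\bar S\quad\text{and}\quad\log\frac{k}{\bar S}\ge C\Theta,\qquad\Theta:=1+\frac{\log(2\bar S)}{b}+\gamma\log\frac{2p}{\varepsilon},\tag{4}$$

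then with probability at least $1-\varepsilon$ the matrix $A$ is $(S,\kappa)$-injective, with $\kappa$ as in (3).

*Remark 1:* For $V=U$, $b=1$ and $\varepsilon=1/p$, condition (4) holds whenever $C'\mu_U^2S\le n\le p^c$, for suitable absolute constants $C',c>0$. Indeed, $\log(k/\bar S)\ge(1-2c)\log p$, while $\Theta\le(2c+3/C')\log p$. This covers the Rademacher ensembles of [1] (at $n=m$) and [10].

Three elementary statements show what can and cannot be improved. The first identifies the exact threshold.

*Proposition 1:* In the Gaussian model, $n\ge\mu^2S$ implies that $A$ is almost surely injective on each set of $S$ columns. Conversely, let $p=mk$, let $\mu^2$ be an integer dividing $m$, and let $S\le p/\mu^2$. There is a unitary $U$ of coherence $\mu$ such that, whenever $n<\mu^2S$, every choice of the $\Gamma_j$ annihilates a nonzero $S$-sparse vector.

The second shows that, for bounded $\mu$, the exponent of $p$ in (3) has the best possible order among all matrices.

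*Proposition 2:* Let $2\le S\le p$ and $d=\lfloor S/2\rfloor$. An $(S,\kappa)$-injective $n\times p$ matrix with columns of norm at most $1$ has $\kappa\ge(2S)^{-1}(p/d)^{d/(2n)}$.

The third shows that subsampling cannot replace mixing.

*Proposition 3:* Let $m,k,S$ be powers of two with $2\le S\le m$, and let $U=H_m\otimes H_k$ be the Walsh–Hadamard matrix. For every set $\Omega$ of fewer than $(S/2)\log_2(4m/S)$ blocks, some nonzero $S$-sparse $x$ has $U_jx=0$ for all $j\in\Omega$.

Hence a member of the family in [1] can be injective with $O(S)$ rows for every maximally incoherent $U$ only if $m=O(S)$, that is, only near the end with no subsampling.

### D. Organization

Section II proves Theorems 1 and 2. Section III applies Theorem 1 to channel estimation. Section IV treats shorter mixing lengths and the remaining limitations. The Appendix proves the three propositions.

## II. PROOF OF THE MAIN RESULTS

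For a dense Gaussian matrix one takes a union bound over supports. That fails here. A sparse $x$ may have $Vx$ concentrated on blocks that supply only $n/\bar S$ measurements. The probability that $\|Ax\|\le\delta$ can then be as large as a constant power of $\delta$, while there are $\binom pS$ supports.

We instead describe $x$ to successively finer precision, at a cost proportional to the number of blocks in use. Each approximation supplies a guess for the support, so only the coordinates missed by that guess incur a factor $\log p$ (Lemma 1). The total charge for missed coordinates is bounded over all precisions (Lemma 2). Comparing description lengths with small-ball probabilities then shows that the number of blocks in use must keep doubling as long as the precision exceeds $\|Ax\|$. It can double only $O(\log(2\bar S))$ times.

Several ingredients are standard. We use Maurey's empirical method as in [6], a trace form of the uncertainty principle [14], and the comparison of nets with small-ball probabilities from [15]. Our use of contraction follows [16]. Multiscale descriptions of sparse vectors appear in [7], and [8] charges all scales to a single budget, of a different kind from ours.

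Fix $\theta\in(0,1/8]$ and $K\ge2$, to be chosen at the end. Put $B=40/\theta$ and $\delta_\ell=K^{-\ell}$. Both theorems have $\gamma\le1$. We handle them together using these parameters:

| Model | $h$ | $\beta$ | $\psi(y)$ | $W$ |
|---|---|---|---|---|
| Gaussian | $0$ | $1$ | $\log(1+y)$ | $\infty$ |
| Rademacher | $\lfloor\theta^2k/(64\bar S)\rfloor$ | $1/2$ | $\log\min(h,1+y)$ | $\lfloor\log h/(2\log K)\rfloor$ |

Condition (4) will ensure $h\ge1$ in the second row.

Let $\sigma_j(x)$ be the distance from $V_jx$ to the set of $h$-sparse vectors. It satisfies $\sigma_j(x)\le\sigma_j(v)+\|V_j(x-v)\|$. If $w$ is $2S$-sparse and $\Delta$ is a set of at most $2hm$ row indices, then

$$\|(Vw)_\Delta\|\le\tfrac\theta4\|w\|.\tag{5}$$

This is trivial for $h=0$. Otherwise it follows because each entry of $Vw$ has squared modulus at most $2\bar S\|w\|^2/(mk)$.

For a set $J$ of blocks, let $V_J$ be the corresponding submatrix and put $\alpha_J=\mu^2|J|/m$. Each column of $V_J$ has squared norm at most $\alpha_J$, and $\alpha_JS=\gamma b|J|$.

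*Lemma 1:* Fix an $S$-sparse $v$ with support $\Lambda$, a nonempty set $J$ of blocks, an integer $t\ge0$, and $\delta>0$. Let $X$ be the set of $S$-sparse $x$ such that

$$\|x-v\|\le BK\delta,\qquad\sum_{j\notin J}\sigma_j(x)^2\le\delta^2,\qquad\alpha_J\|x_{\Lambda^c}\|_1^2\le(t+1)\delta^2.$$

Then $X$ contains a $B\delta$-net $\mathcal N(v,J,t,\delta)$ of cardinality at most

$$(4p)^t\,(3BK)^{2\gamma b|J|/(1-\theta)}.$$

*Proof:* We give each $x\in X$ two labels.

Put $a=\delta\sqrt{(t+1)/\alpha_J}$. The vector $x_{\Lambda^c}$ lies in the convex hull of the $4p$ points $\pm\sqrt2ae_i$ and $\pm\mathrm i\sqrt2ae_i$. If $t\ge1$, average $t$ independent vertices with mean $x_{\Lambda^c}$. The average $\zeta$ satisfies

$$\mathbb E\|V_J(x_{\Lambda^c}-\zeta)\|^2\le2a^2\alpha_J/t\le4\delta^2.$$

The first label is an outcome $\zeta$ with error at most $2\delta$. If $t=0$, then $\zeta=0$ has this property. There are at most $(4p)^t$ first labels.

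Let $\Pi$ be the orthogonal projection in $\mathbb C^\Lambda$ onto the eigenvectors of $(V_J^*V_J)_{\Lambda\times\Lambda}$ with eigenvalue greater than $1-\theta$. The trace of this matrix is at most $\gamma b|J|$, so $\Pi$ has rank at most $\gamma b|J|/(1-\theta)$. The ball of radius $BK\delta$ in its range has a $\delta$-net of size at most $(3BK)^{2\operatorname{rank}\Pi}$. The second label is a net point within $\delta$ of $\Pi(x-v)_\Lambda$.

Suppose that $x,x'\in X$ have the same labels, and put $w=x-x'$. Then $\|V_Jw_{\Lambda^c}\|\le4\delta$ and $\|\Pi w_\Lambda\|\le2\delta$. By (2) and the definition of $\Pi$,

$$\|V_Jw_\Lambda\|\le4\delta+(1-\theta/2)\|w\|.$$

Apply (5) to the positions of the $h$ largest entries of $V_jx$ and of $V_jx'$, for all $j\notin J$. This gives $\|V_{J^c}w\|\le2\delta+\theta\|w\|/4$. Therefore

$$\|w\|\le\|Vw\|\le10\delta+(1-\theta/4)\|w\|,$$

so $\|w\|\le B\delta$. Choose one member of $X$ for each pair of labels that occurs. ∎

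*Lemma 2:* Let $x$ be $S$-sparse, and let $M_0,M_1,\dots$ be any index sets with $\|x_{M_\ell}\|\le B\delta_\ell$. Then

$$\sum_{\ell\ge0}\delta_\ell^{-2}\|x_{M_\ell}\|_1^2\le32B^2S.$$

*Proof:* Discard the zero entries and order the others by nonincreasing modulus. Let $I_\ell$ be the longest terminal segment with $\|x_{I_\ell}\|\le\sqrt2B\delta_\ell$. We claim that $\|x_{M_\ell}\|_1\le2\|x_{I_\ell}\|_1$.

This is clear if $M_\ell\subset I_\ell$. Otherwise let $\xi$ be the modulus of the last entry outside $I_\ell$. Entries of $M_\ell\setminus I_\ell$ have modulus at least $\xi$, so $\xi\le B\delta_\ell$. Maximality of $I_\ell$ then gives $\|x_{I_\ell}\|^2>B^2\delta_\ell^2$. Hence

$$\|x_{M_\ell\setminus I_\ell}\|_1\le B^2\delta_\ell^2/\xi\le\|x_{I_\ell}\|^2/\xi\le\|x_{I_\ell}\|_1,$$

which proves the claim.

Put $n_\ell=|I_\ell\setminus I_{\ell+1}|$, so that $\sum n_\ell\le S$. Cauchy–Schwarz on each of these differences gives

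$$\delta_\ell^{-1}\|x_{M_\ell}\|_1\le2\sqrt2B\sum_{r\ge0}K^{-r}\sqrt{n_{\ell+r}}.$$

Minkowski's inequality and $\sum K^{-r}\le2$ finish the proof. ∎

Fix the nets of Lemma 1 once and for all. A *path* $\omega$ of length $L\ge1$ consists of:

- nonempty sets of blocks $J_1\subset\dots\subset J_L$;
- nonnegative integers $t_1,\dots,t_L,t'$;
- vectors $x_0=0$ and $x_\ell\in\mathcal N(x_{\ell-1},J_\ell,t_\ell,\delta_\ell)$ for $1\le\ell\le L$.

The set of paths is countable and does not depend on the $\Gamma_j$. Write $s_\ell=|J_\ell|$ and $\tau=t'+\sum t_\ell$, and define

$$\lambda=4+\frac{2\gamma}{1-\theta}\log(3BK),$$

$$u(\omega)=\lambda b\sum_{\ell=1}^Ls_\ell+s_L\log\frac{em}{s_L}+\tau\log(8p)+\log\frac{2p}{\varepsilon}.\tag{6}$$

*Lemma 3:* $\sum_\omega e^{-u(\omega)}\le\varepsilon/2$.

*Proof:* We specify a path in stages, using weights that sum to at most one at each stage.

1. Give $L$ weight $2^{-L}$ and $s_L$ weight $2^{-s_L}$.
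2. Give $J_L$ weight $(em/s_L)^{-s_L}$.
3. Give weight $2^{-r}$ to the choice that a given block of $J_L$ lies in exactly $r\ge1$ of the sets $J_\ell$.
4. Give each of the $L+1$ integers $t$ weight $2^{-t-1}$.
5. Give each $x_\ell$ the reciprocal of the bound in Lemma 1.

Each of $L$, $s_L$ and $1$ is at most $\sum s_\ell$. The powers of two therefore have product at least $2^{-5\sum s_\ell-\tau}$. Since $5\log2\le4b$, the total weight of $\omega$ is at least $(2p/\varepsilon)e^{-u(\omega)}$. ∎

For a fixed path, abbreviate $J=J_L$, $s=s_L$, $v=x_L$, $\Lambda=\operatorname{supp}v$, $\delta=\delta_L$ and $u=u(\omega)$. Put $N=bs$ and $\rho_0=\delta/\sqrt s$. Define

$$Y(z)=(\Gamma_jV_jz)_{j\in J}\in\mathbb C^N,$$

$$Z=\{z:\ \|V_Jz\|\le2B\delta,\ \|z_\Lambda\|\le B\delta,\ \alpha_J\|z_{\Lambda^c}\|_1^2\le(t'+1)\delta^2\}.$$

*Lemma 4:* There are absolute constants $C_1\ge2$ and $C_2$ such that, with $\rho=C_1B\rho_0\sqrt{1+u/N}$,

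$$\Pr\Big(\sup_{z\in Z}\|Y(z)\|_1>N(\rho-\rho_0)\Big)\le e^{-u},\tag{7}$$

$$\Pr\big(\|Y(v)\|_1\le N\rho\big)\le e^{-g(\omega)},\qquad g(\omega):=\beta b\sum_{j\in J}\psi\Big(\frac{\sigma_j(v)^2}{\rho^2}\Big)-C_2N.\tag{8}$$

*Proof:* Let $F$ be the supremum in (7). Bound each modulus by the sum of the absolute values of its real and imaginary parts. For fixed $z\in Z$, the resulting sum has mean at most $2b\sum_{j\in J}\|V_jz\|\le4BN\rho_0$.

Apply symmetrization and the contraction principle [17, Ch. 11] to the real and imaginary parts separately. The rows of the $\Gamma_j$ are symmetric, so they absorb the auxiliary signs. Thus

$$\mathbb EF\le4BN\rho_0+4\,\mathbb E\sup_{z\in Z}|q^Tz|,\qquad q_i:=\sum_{r=1}^NY_r(e_i).$$

We have $\mathbb E|q_i|^2\le b\alpha_J$. The real and imaginary parts of $q_i$ are subgaussian with variance proxy at most $b\alpha_J$. Hence

$$\mathbb E\|q_\Lambda\|\le\sqrt{b\alpha_JS}\le b\sqrt s,\qquad\mathbb E\|q\|_\infty\le C\sqrt{b\alpha_J\log(2p)}.$$

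Since $(t'+1)\log(2p)\le u$, it follows that $\mathbb EF\le CB\rho_0(N+\sqrt{Nu})$.

As a function of the entries of the $\Gamma_j$, the supremum $F$ is convex and has Lipschitz constant at most $2B\delta\sqrt b=2B\rho_0\sqrt N$. Gaussian concentration, or convex concentration for signs [17, Thms. 5.6 and 6.10], gives $F\le\mathbb EF+CB\rho_0\sqrt{Nu}$ with probability at least $1-e^{-u}$. This proves (7).

For (8), let $Y_r$ be a coordinate of $Y(v)$ from block $j$, and put $\sigma=\sigma_j(v)$. We claim that

$$\mathbb Ee^{-|Y_r|/\rho}\le Ce^{-\beta\psi(\sigma^2/\rho^2)}.\tag{9}$$

The left side is at most $1$, so we may assume $\sigma>0$. In the Gaussian model $Y_r$ has density at most $1/(\pi\sigma^2)$. The left side is then at most $\min(1,2\rho^2/\sigma^2)$, which gives (9).

In the Rademacher model there are two cases.

- Suppose at least $h$ entries of $V_jv$ have modulus at least $\rho$. Then either the real or the imaginary parts include at least $h/2$ numbers of absolute value at least $\rho/2$. By Erdős's Littlewood–Offord inequality [18], that part of $Y_r$ lies in any interval of length $\rho$ with probability at most $Ch^{-1/2}$.
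- Otherwise, the entries of modulus less than $\rho$ have total energy at least $\sigma^2$. Their real or imaginary parts carry at least half of it. Condition on the other signs. The Berry–Esseen theorem bounds the corresponding interval probabilities by $C\rho/\sigma$.

Summing over intervals bounds the left side of (9) by $\min\{1,C\max(h^{-1/2},\rho/\sigma)\}$, which proves the claim.

Finally, $\Pr(\|Y(v)\|_1\le N\rho)\le e^N\prod_r\mathbb Ee^{-|Y_r|/\rho}$ gives (8). ∎

Let $\mathcal G$ be the event that, for every path, the event in (7) does not occur, and the event in (8) does not occur if $g(\omega)\ge u(\omega)$. Lemmas 3 and 4 give $\Pr(\mathcal G)\ge1-\varepsilon$. The rest of the argument is deterministic.

Fix an $S$-sparse unit vector $x$, and order the blocks by nonincreasing $\sigma_j(x)$. For $\ell\ge1$, let $J_\ell$ be the shortest initial segment with $\sum_{j\notin J_\ell}\sigma_j(x)^2\le\delta_\ell^2$, and let $s_\ell=|J_\ell|$. By (2) and (5), $\sum_j\sigma_j(x)^2\ge15/16$, and each term is at most $\bar S/m$. Therefore

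$$\frac1{2\gamma b}=\frac m{2\bar S}\le s_1\le s_2\le\dots\le m.\tag{10}$$

Starting from $x_0=0$, define recursively

$$a_{\ell-1}=\frac{\|x_{(\operatorname{supp}x_{\ell-1})^c}\|_1}{\delta_{\ell-1}},\qquad t_\ell=\lfloor\alpha_{J_\ell}K^2a_{\ell-1}^2\rfloor.$$

Lemma 1 supplies $x_\ell\in\mathcal N(x_{\ell-1},J_\ell,t_\ell,\delta_\ell)$ with $\|x-x_\ell\|\le B\delta_\ell$. The part of $x$ outside $\operatorname{supp}x_\ell$ has norm at most $B\delta_\ell$, so Lemma 2 gives

$$\sum_{\ell\ge0}a_\ell^2\le32B^2S.\tag{11}$$

Stopping at any $L$ and setting $t'=\lfloor\alpha_{J_L}a_L^2\rfloor$ produces a path. Define

$$G_L=\sum_{\ell=1}^{L-1}s_\ell,\qquad G_L'=\sum_{\ell=\max(1,L-W)}^{L-1}s_\ell,$$

$$E_L=s_L\Big(1+\frac{\log(2\bar S)}b\Big)+\frac{\mu^2\log(2p)}n\Big(s_La_L^2+\sum_{\ell=1}^Ls_\ell a_{\ell-1}^2\Big)+\frac{\log(2p/\varepsilon)}b.$$

*Lemma 5:* On $\mathcal G$, if $\|Ax\|\le\delta_L$, then

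$$2\beta G_L'\log K\le(1+\theta)\lambda G_L+C(\theta,K)E_L.\tag{12}$$

*Proof:* Use the path just constructed and the notation of Lemma 4. The vector $z=x-v$ lies in $Z$. Also $\|Y(x)\|_1\le\sqrt{Nb}\,\|Ax\|\le N\rho_0$. On $\mathcal G$ we therefore have $\|Y(v)\|_1\le N\rho$, and so

$$g(\omega)<u.\tag{13}$$

We now bound $g(\omega)$ from below. Let $\ell<L$. By minimality of $s_\ell$, the blocks in positions $s_\ell,\dots,s_L$ have $\sum\sigma_j(x)^2\ge\delta_\ell^2-\delta_L^2$. Every $j\in J_\ell$ therefore satisfies

$$1+\sigma_j(x)^2/\rho_0^2\ge K^{2(L-\ell)}.$$

Apply this to each block at the first level containing it. Summing gives

$$\sum_{j\in J}\psi\big(\sigma_j(x)^2/\rho_0^2\big)\ge2G_L'\log K.$$

To pass from $x$ to $v$, use

$$1+\frac{\sigma_j(x)^2}{\rho_0^2}\le\frac{2\rho^2}{\rho_0^2}\Big(1+\frac{\sigma_j(v)^2}{\rho^2}\Big)\Big(1+\frac{\|V_jz\|^2}{\rho^2}\Big).$$

By Jensen's inequality and $\rho\ge2B\rho_0$, the logarithms of the last factors sum to at most $s\log2$. Thus

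$$g(\omega)\ge2\beta bG_L'\log K-N\log(4\rho^2/\rho_0^2)-C_2N.$$

Combine this with (13) and $\log(1+y)\le\theta y+\log(1/\theta)$ to get

$$2\beta bG_L'\log K\le(1+\theta)u+C(\theta)N.$$

Insert (6) and divide by $b$. The bounds $em/s_L\le2e\bar S$ and

$$\tau\le\frac{\mu^2}{m}\Big(s_La_L^2+K^2\sum_{\ell\le L}s_\ell a_{\ell-1}^2\Big)$$

then give (12). ∎

*Proof of Theorems 1 and 2:* Work on $\mathcal G$, and suppose that $\|Ax\|\le K^{-L_*}$ for an integer $L_*\ge1$. We first show that

$$G_L\le C_3E_L\qquad(1\le L\le L_*).\tag{14}$$

In the Gaussian model take $\theta=\eta/8$. Then

$$\frac{(1+\theta)\gamma}{1-\theta}\le\frac{1+\eta/8}{1+3\eta/4}<1.$$

A sufficiently large $K=K(\eta)$ therefore gives $(1+\theta)\lambda\le2\log K-1$. Since $\beta=1$ and $G_L'=G_L$, inequality (14) follows from (12).

In the Rademacher model take $\theta=1/8$ and $\log K=18$. The first condition in (4), with $C$ large enough, gives $(1+\theta)\lambda\le\frac12\log K$. So (12) reads

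$$G_L'\le\tfrac12G_L+C_4E_L.\tag{15}$$

By (10) and (11), $E_L\le C_5\Theta s_L$. The second condition in (4) ensures $W\ge16C_4C_5\Theta$.

We prove (14), with $C_3=4C_4$, by induction on $L$, together with the assertion that $s_L\ge4s_{L-W}$ if $L>W$. The assertion at earlier levels gives

$$G_L-G_L'=\sum_{\ell=1}^{L-W-1}s_\ell\le\tfrac14G_L.$$

Hence (15) yields (14). If $L>W$, then $Ws_{L-W}\le G_L\le4C_4C_5\Theta s_L$, which closes the induction.

It remains to bound $L_*$ in both models. Partition $\{1,\dots,L_*\}$ into the intervals

$$I_d=\{\ell\le L_*:2^d\le s_\ell<2^{d+1}\}.$$

By (10), at most $\log_2(8\bar S)$ of them are nonempty, and over these $\sum2^{-d}\le4/s_1\le8\gamma b$. Let $L_d$ be the last element of a nonempty $I_d$. Then (14) gives

$$|I_d|\le1+C_32^{-d}E_{L_d}.$$

Sum over $d$. We have $2^{-d}s_{L_d}\le2$, and $\sum_{d:L_d\ge\ell}2^{-d}s_\ell\le4$ for every $\ell$. Each $a_\ell^2$ therefore receives total weight at most $6$. Using (11), we obtain

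$$L_*\le C\Big[\log(2\bar S)\Big(1+\frac{\log(2\bar S)}b\Big)+\gamma\log\frac{2p}\varepsilon\Big].$$

Thus $\|Ax\|>K^{-L}$ for the first integer $L$ exceeding the right side. This holds on $\mathcal G$ for every $S$-sparse unit vector, which proves (3). ∎

## III. APPLICATION: SPARSE MULTIPLE-ANTENNA CHANNELS

### A. Problem Setup

We use the MIMO OFDM model of [1, Sec. III]. There are $N_T$ transmit antennas, $N_R$ receive antennas, $N_\tau$ taps and $N_o$ subcarriers. Receive beam $i$ has an unknown angle–delay vector $h_i\in\mathbb C^{N_TN_\tau}$. Sending the pilot vector $w$ on subcarrier $\nu$ produces the observation

$$\sqrt{\mathcal E/N_T}\;w^T(u_\nu^T\otimes F_T)h_i+\text{noise},\qquad u_\nu=\big(e^{-2\pi\mathrm i\nu\ell/N_o}\big)_{0\le\ell<N_\tau}.$$

Here $F_T$ is a unitary array matrix and $\mathcal E$ is the training energy.

Suppose that each $h_i$ has at most $d$ nonzero entries. Least squares needs $N_TN_\tau$ pilots. The scheme of [1] needs $d$ times a power of $\log N_o$, and has an efficient decoder with much smaller noise amplification than the one below.

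### B. Estimation From About Two Pilots per Coefficient

Choose a divisor $m\ge N_\tau$ of $N_o$. Probe the $m$ equispaced subcarriers $\nu_j=jN_o/m$ in each of $b$ OFDM symbols, over which the channel is assumed constant. Use independent $\mathcal{CN}(0,n^{-1}I)$ pilot vectors, where $n=mb$. The expected training energy is $\mathcal E$. Let $\hat h_i$ be a $d$-sparse vector of minimum residual.

*Theorem 3:* Let $\eta\in(0,1]$ and $n\ge2(1+\eta)d$. With probability at least $1-\varepsilon$ over the pilots, every channel with at most $d$ nonzero entries per receive beam and every noise realization $(z_i)$ satisfy

$$\sum_{i=1}^{N_R}\|\hat h_i-h_i\|^2\le4\kappa^2\frac{N_T}{\mathcal E}\sum_{i=1}^{N_R}\|z_i\|^2.$$

Here $\kappa$ is given by (3) with $p=N_TN_\tau$ and $\bar S=2d$.

*Proof:* Put $V_j=m^{-1/2}u_{\nu_j}^T\otimes F_T$. Since $m\ge N_\tau$, we have $V^*V=I$. Also $\|V_je_i\|^2=1/m$. So $V$ is $(2d,1)$-admissible, and the observations are $\sqrt{\mathcal E/N_T}\,Ah_i+z_i$. Apply Theorem 1 and (1). ∎

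Fewer than $2d$ pilots cannot identify all such channels when $2d\le p$. The count is therefore nearly minimal whenever $N_o$ has a divisor $m\ge N_\tau$ just above $2(1+\eta)d/b$. This requires $d$ to be at least about $bN_\tau/2$, a regime relevant to large arrays.

## IV. DISCUSSION

The authors of [1] asked how much is lost by mixing rows instead of selecting them. Below the RIP threshold, mixing is an advantage. For the Hadamard matrix, every selection needs $\Omega(S\log(p/S))$ rows for injectivity, while Gaussian mixing needs $S$.

The mixing can also be short if the rows are subsampled first, as in [13]. Let $\mu_U=1$ and $0<\xi<1/4$. By [8, Thm. 1.6], a uniformly random set of $M$ rows, scaled by $\sqrt{p/M}$, has RIP constant at most $\xi$ at order $2S$ with probability $1-O(1/p)$, provided

$$C_\xi S\log(4S)\log(ep/S)\le M\le p/2.$$

Take $\xi=\eta/5$ and $M=mk$, and divide this matrix by $\sqrt{1-\xi}$. The result is admissible with $\mu^2=1/(1-\xi)$. Theorem 1, applied with $\eta/2$, then covers $b=1$ and $m=\lceil(1+\eta)S\rceil$. As long as $mk\le p/2$, each measurement need combine only $k=O_\eta(\log(2S)\log(2p/S))$ rows of $U$. Proposition 3, applied to single rows, shows that $k=\Omega(\log(p/S))$ is necessary for the Hadamard matrix when $S\ge2$.

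Three limitations remain.

1. For $b=1$ and constant oversampling, (3) is polynomial in $p$ only when $\log^2\bar S=O(\log p)$. The extra factor comes from the cost $s\log(em/s)$ of naming the blocks in (6). We do not know whether it is necessary.
2. For Rademacher coefficients we obtain neither the sharp threshold constant nor sparsities outside the range (4).
3. The theorems bound noise amplification but do not supply an efficient decoder, and they do not improve the known RIP bounds. Whether a general incoherent $U$ admits efficient stable decoding from $O(\mu_U^2S)$ mixed rows is left open.

## APPENDIX
## PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1:* Rado's theorem [19, Sec. 11.2] states that, for subspaces $Q_1,\dots,Q_n$, the largest possible dimension of the span of vectors $q_r\in Q_r$ is

$$\min_{I\subset[n]}\Big(\dim\sum_{r\in I}Q_r+n-|I|\Big).$$

Fix a set $T$ of $S$ columns, and take $b$ copies of the row space of each block $V_j$ restricted to $T$. Given $I$, let $J$ be the set of blocks with no copy in $I$. Then $n-|I|\ge b|J|$ and $\dim\sum_{r\in I}Q_r=S-D$, where $D$ is the dimension of $\{x\in\mathbb C^T:V_{J^c}x=0\}$. Summing (2) over an orthonormal basis of this space gives

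$$D\le\sum_{i\in T}\|V_Je_i\|^2\le\gamma b|J|\le b|J|.$$

So some choice of the $\Gamma_j$ gives these columns rank $S$. A nonzero polynomial almost surely does not vanish at a Gaussian point, and there are finitely many sets $T$.

For the converse, let $U$ be block diagonal with $\mu^2$ copies of the unitary Fourier matrix of order $p/\mu^2$. Its coherence is $\mu$. Its first $S$ columns affect only $n/\mu^2<S$ measurements. ∎

*Proof of Proposition 2:* The $\binom pd\ge(p/d)^d$ sums of $d$ distinct columns lie in a ball of radius $d$ in $\mathbb R^{2n}$. Let $r\le2d$ be their minimum distance. Comparing volumes gives $(p/d)^d(r/2)^{2n}\le(2d)^{2n}$. Two distinct indicator vectors differ by an $S$-sparse vector of norm at least $1$, so $1/\kappa\le r\le2S(d/p)^{d/(2n)}$. ∎

*Proof of Proposition 3:* We combine the subspace obstruction of [9] with a standard argument about affine blocking sets. Identify the blocks with $\mathbb F_2^{\log_2m}$. Partition this space into $S/2$ parallel affine subspaces of dimension $q=\log_2(2m/S)$. One of them contains at most $q$ points of $\Omega$. Those points lie in an affine hyperplane of that subspace. The complementary hyperplane $P$ misses $\Omega$ and has codimension $\log_2S$ in the whole space.

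The vector $w=H_m^*\mathbf 1_P$ has exactly $S$ nonzero entries. For $x=w\otimes e_1$ we have $U_jx=\mathbf 1_P(j)H_ke_1$, which vanishes for all $j\in\Omega$. ∎
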